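\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sI}{\mathcal{I}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\htd}{H-TD\textsuperscript{2}}

\begin{document}
\title{Log-Linear Taxi Dispatch: Sharp Convergence Rates Independent of Fleet Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the trade-off between computation and sub-optimality for log-linear learning, the local rule with which the \htd{} dispatch algorithm assigns taxis to map cells. Let $\delta$ bound the congestion cost that one taxi imposes on another, and let each taxi have a bounded number of actions. After $T$ revisions per taxi, the expected sub-optimality per taxi is $O(\delta/\log T)$ plus a rapidly vanishing initial term. No temperature schedule improves this order in the worst case. The guarantee is uniform over fleet sizes, maps, and private payoff estimates, and it extends to payoffs that drift during learning. It rests on a second result, valid for all matroid congestion games and for welfare games with gross substitutes. At every temperature $\tau$, the relaxation time with $n$ agents is at most $ne^{\delta/\tau}$, which is optimal within a factor of two. Hence these games mix in polynomial time at every fixed $\delta/\tau$. Neither result requires interchangeable agents or a sparse interaction network.
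\end{abstract}

\section{Introduction}
A large taxi fleet can coordinate without a dispatch center by playing a designed game. In \htd{}, Rivi\`ere and Chung~\cite{htd} let every taxi estimate a desired fleet distribution. The taxis then choose cells by binary log-linear learning. Their aim is a distributed method whose sub-optimality can be traded explicitly against computation, and their simulations show a runtime linear in the fleet size. For the assignment stage, however, they rely on asymptotic theory. That theory does not say how many revisions are needed, or what happens when the estimates disagree or change.

This paper answers these questions. The contributions are:
\begin{itemize}[leftmargin=*]
\item We show that the relaxation time per agent depends only on the ratio of the congestion slope to the temperature (Theorem~\ref{th:gap}). In this measure, no matroid congestion game is more than twice as slow as two agents sharing two cells. Polynomial mixing from any start follows (Theorem~\ref{th:mix}).
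\item We prove a sub-optimality and tracking bound in which the work per taxi does not depend on the fleet size or the map (Theorem~\ref{th:track}). A lower bound for all temperature schedules (Theorem~\ref{th:lower}) shows that the resulting rate, $\delta/\log T$, has the correct order.
\end{itemize}

Sec.~\ref{sec:related} places the results in the literature. Sec.~\ref{sec:problem} defines the learning rule and Sec.~\ref{sec:game} the games. Sec.~\ref{sec:analysis} proves the upper bounds, and Sec.~\ref{sec:examples} shows their limits by example. Appendix~\ref{app} contains a one-step estimate used throughout.

\section{Related Work}\label{sec:related}
Log-linear learning~\cite{blume} and its binary version~\cite{marden} select potential maximizers in the limit of long time and low temperature. For general potential games, the known finite-time bounds are exponential in the number of agents~\cite{maddux}. Near-linear bounds exist for modified rules when the agents are interchangeable~\cite{shah} or fall into a fixed number of populations~\cite{borowski}. Kleer~\cite{kleer} proved rapid mixing for a rule with additional swap moves in a class of symmetric network games, and asked about sampling in matroid congestion games. We analyze the unmodified rules, and every agent may have its own actions and payoffs.

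The closest technique is the Bochner method~\cite{boudou,gobel}, recently applied to assignments~\cite{permanent}. Chen and Liu~\cite{chenliu} use it to prove a Poincar\'e inequality for products of two measures, and from it a centralized algorithm for counting common bases of two matroids (see also~\cite{openai}). The auxiliary chain and the identity in Steps 1 and 2 of Theorem~\ref{th:gap} are those of their setting. Applied directly to a congestion game, their inequality gives a constant exponential in the \emph{range} of the costs, which can be $n\delta$. It also concerns moves that change one cell of an action. We obtain the \emph{slope} $\delta$, for revisions of whole actions, by reweighting the identity and adding a duality step in the spirit of~\cite{bl}. The ultrametric positivity in Step 3 is familiar from Lorentzian polynomials~\cite{bh}.

A relaxation time does not by itself give linear-time optimization. Entropy methods can close that gap~\cite{clv,miao,degreefree}, but as far as we know their constants depend on degrees or on lower bounds for marginal probabilities. Neither is controlled in a dispatch game. Theorem~\ref{th:track} instead combines three known ideas: short augmenting paths, as in annealing for matchings~\cite{sasaki,js}; random pairings at vertices~\cite{mcquillan}; and the analysis of distributions with small entropy dissipation~\cite{local}. The new step is to cut paths according to their entropy cost, which removes the degrees. Logarithmically slow annealing of two-level systems was described in~\cite{huse}, and Theorem~\ref{th:lower} uses that mechanism.

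\section{Problem Description}\label{sec:problem}
\textit{Notation}: Superscripts index taxis and the subscript $t$ counts revisions. For a set $X$, we write $X+e$, $X-e$ and $X\triangle e$ for adding, removing and toggling $e$. Logarithms are natural, and $x_+=\max\{x,0\}$.

\textit{Problem Statement}: Taxi $i\in\sI=\{1,\dots,n\}$ has a finite action set $\sA^i$. The fleet seeks a profile $a=(a^i,a^{-i})$ that maximizes a potential $\Phi$. Its sub-optimality is
\[
G(a)=\max\Phi-\Phi(a).
\]
The fleet runs Algorithm~\ref{alg}, which uses only the change in $\Phi$ caused by one taxi. We put $\omega=1$ for the standard rule and $\omega=\max_i|\sA^i|$ for the binary rule.

\begin{algorithm}
\caption{One revision at temperature $\tau$}\label{alg}
choose a taxi $i$ uniformly\;
\eIf{standard rule}{
draw $a^i=x\in\sA^i$ with probability proportional to $e^{\Phi(x,a^{-i})/\tau}$\;}{
propose $x'\in\sA^i$ uniformly\;
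draw from $\{a^i,x'\}$ with the same weights\;}
\end{algorithm}

Both rules are reversible for the Gibbs law $\pi\propto e^{\Phi/\tau}$. Let $P$ be the transition matrix and $t_{\rm rel}$ its inverse spectral gap. Let $t_{\rm mix}$ be the time needed to come within total variation distance $1/4$ of $\pi$ from every start.

For functions of a profile, $\E$, $\Var$ and $\Ent f=\E[f\log f]-\E f\log\E f$ refer to $\pi$. A subscript naming some taxis means that we condition on the actions of all the others. For a function $f$, and for a law $\nu=f\pi$, define
\begin{gather*}
\sE(f)=\sum_i\E\Var_i f,\qquad K(\nu)=\Ent f,\\
D^i(\nu)=\E\Ent_i f,\qquad D(\nu)=\sum_iD^i(\nu).
\end{gather*}
Thus $D^i$ is the $\nu$-average of the relative entropy of $\nu(\cdot\,|\,a^{-i})$ with respect to $\pi(\cdot\,|\,a^{-i})$.

\begin{lemma}\label{lem:step}
For both rules, $P$ is positive semidefinite and
\[
\E[f(I-P)f]\ge\frac{\sE(f)}{\omega n},\qquad
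K(\nu P)\le K(\nu)-\frac{D(\nu)}{\omega n}.
\]
\end{lemma}
The proof is in Appendix~\ref{app}.

\section{Cell-Based Potential Game}\label{sec:game}
Let $\sS$ be a finite set of cells. An action is a subset of $\sS$, and the potential is
\begin{equation}\label{eq:potential}
\Phi(a)=\sum_{s\in\sS}W_s(\{i:s\in a^i\})+\sum_{i\in\sI}v^i(a^i).
\end{equation}
This is a welfare game with marginal-contribution utilities~\cite{welfare} and private payoffs. We call it a \emph{substitutes game} if it satisfies the following.
\begin{itemize}[leftmargin=*]
\item The cell welfare $W_s$ is real-valued on subsets of $\sI$.
\item The private payoff $v^i$ is finite on $\sA^i\neq\emptyset$ and equals $-\infty$ on all other subsets of $\sS$.
\item Each function $g=W_s$ or $g=v^i$ has the \emph{exchange property}: for all $X,Y$ and $e\in X\setminus Y$,
\begin{align}
g(X)+g(Y)\le\max\Big\{&g(X-e)+g(Y+e),\nonumber\\
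\max_{e'\in Y\setminus X}\big[&g(X-e+e')+g(Y+e-e')\big]\Big\}.\label{eq:exchange}
\end{align}
\item The \emph{slope} $\delta>0$ satisfies, for all $s$, $X$ and distinct $i,j\notin X$,
\begin{equation}\label{eq:slope}
W_s(X{+}i)+W_s(X{+}j)-W_s(X)-W_s(X{+}i{+}j)\le\delta.
\end{equation}
\end{itemize}
Throughout, $b=\delta/\tau$.

Property~\eqref{eq:exchange} is $\mathrm M^\natural$-concavity~\cite{murota}, which is equivalent to gross substitutes~\cite{fy}. It holds for concave functions of cardinality and for linear functions on the bases of a matroid. Every matroid congestion game with nondecreasing costs is therefore a substitutes game, even with player-specific additive costs. Its slope is the largest increment of a cost function.

A \emph{dispatch game} is a substitutes game in which every action is one cell, $|\sA^i|\le A$ for some $A\ge2$, and $W_s=w_s(N_s)$. Here $N_s$ is the number of taxis choosing $s$, and $w_s$ is concave.

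\begin{proposition}\label{prop:htd}
Let taxi $i$ have its own target $\Omega^i$ and the \htd{} utility $J^i=-\sum_s(\Omega^i(s)-N_s/n)^2$, with actions identified with destination cells. This is a dispatch game with $A=5$ and $\delta=2/n^2$, even if the targets disagree.
\end{proposition}
\begin{IEEEproof}
Expand the square. A change of $a^i$ changes $J^i$ by the same amount as
$\Phi=-n^{-2}\sum_sN_s^2+2n^{-1}\sum_j\Omega^j(a^j)$.
\end{IEEEproof}

\section{Algorithm Analysis}\label{sec:analysis}
We first bound the relaxation time, then remove the need for a good initial profile, and finally bound the sub-optimality.

\subsection{Relaxation Time}
\begin{theorem}\label{th:gap}
In every substitutes game, at every temperature,
\begin{equation}\label{eq:poincare}
\Var f\le e^{b}\,\sE(f)\quad\text{for all }f.
\end{equation}
Consequently $t_{\rm rel}\le\omega n e^{\delta/\tau}$.
\end{theorem}

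\begin{IEEEproof}
We write $f-\E f$ as a sum of one conditionally centered term per taxi, and show that these terms cannot cancel too much.

We may assume that every $v^i$ is finite everywhere. Indeed,
\[
v^i_\lambda(X)=\max_Y\{v^i(Y)-\lambda|X\triangle Y|\}
\]
is finite. It satisfies~\eqref{eq:exchange}, because $\mathrm M^\natural$-concavity is preserved by supremal convolution with a separable concave function and by restriction to a box~\cite[Ch.~6]{murota}. As $\lambda\to\infty$, the Gibbs laws converge to $\pi$. Both sides of~\eqref{eq:poincare} are continuous in the law.

\emph{Step 1}: Identify a profile with the set $X=\{(i,s):s\in a^i\}$. Let $W(X)$ and $V(X)$ be the two sums in~\eqref{eq:potential}. For $F\subseteq\sI\times\sS$, put
\[
H_F(X)=c\,\exp\big([V(X\setminus F)+W(X\cup F)]/\tau\big),
\]
with $c$ chosen so that $H_\emptyset=\pi$. Toggling an element of $F$ leaves $H_F$ unchanged. For a function $u$, define
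\[
z_e(X)=\frac{H_{\{e\}}(X)}{\pi(X)}\big(u(X)-u(X\triangle e)\big),\quad Z^i=\sum_s z_{(i,s)}.
\]
The product $\pi z_e$ changes sign when $e$ is toggled, so $\E_iZ^i=0$. The map $u\mapsto-\sum_ez_e$ is the generator of an irreducible chain reversible for $\pi$. Its range consists of all centered functions, so we can choose $u$ with
\[
\sum_iZ^i=f-\E f.
\]

\emph{Step 2}: For $e\ne e'$, define $\chi_{ee'}(X)$ by
\[
\exp(-\chi_{ee'})=\frac{\pi H_{\{e,e'\}}}{H_{\{e\}}H_{\{e'\}}}.
\]
Sum $\pi\exp(-\chi_{ee'})z_ez_{e'}$ over four sets that agree outside $\{e,e'\}$. The weight $H_{\{e,e'\}}$ is common to the four terms, and the sum is
$H_{\{e,e'\}}(u_{00}-u_{10}-u_{01}+u_{11})^2$, where the indices record membership of $e$ and $e'$. Hence
\begin{equation}\label{eq:square}
\E[\exp(-\chi_{ee'})z_ez_{e'}]\ge0.
\end{equation}

\emph{Step 3}: Fix $X$. Group the elements outside $X$ by cell, and the elements of $X$ by taxi. Direct substitution shows that $\chi_{ee'}=0$ for elements of different groups. Within a cell group,
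\[
\tau\chi_{ee'}=W(X{+}e)+W(X{+}e')-W(X)-W(X{+}e{+}e').
\]
Within a taxi group,
\[
\tau\chi_{ee'}=V(X{-}e)+V(X{-}e')-V(X)-V(X{-}e{-}e').
\]
For distinct elements of one group,
\begin{equation}\label{eq:ultra}
\chi_{ee'}\ge0,\qquad\chi_{ee'}\ge\min\{\chi_{ee''},\chi_{e'e''}\}.
\end{equation}
In a cell group, this is~\eqref{eq:exchange} for the pairs $(X+e+e',X)$ and $(X+e+e',X+e'')$. In a taxi group, it is~\eqref{eq:exchange} for $(X,X-e-e')$ and $(X-e'',X-e-e')$.

By~\eqref{eq:ultra}, for each $r\ge0$ the relation ``$e=e'$ or $\chi_{ee'}>r$'' is an equivalence on a group. If all $\chi_{ee'}$ in the group are at most $L\le\infty$, then
\begin{multline}\label{eq:psd}
(1-e^{-L})\sum_ez_e^2+\sum_{e\ne e'}\big(1-\exp(-\chi_{ee'})\big)z_ez_{e'}\\
=\int_0^Le^{-r}\sum_{\text{classes }U}\Big(\sum_{e\in U}z_e\Big)^2dr\ge0.
\end{multline}
Here and below, sums over $e\ne e'$ are over ordered pairs. Let $Q_s$ be this form for cell $s$ with $L=b$, which is allowed by~\eqref{eq:slope}. Let $Q^i$ be the form for taxi $i$ with $L=\infty$.

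\emph{Step 4}: Put $\theta=1-e^{-b}$. Let $\zeta_{ee'}=\theta$ if $e$ and $e'$ belong to the same taxi, and $\zeta_{ee'}=1$ otherwise. Then
\begin{multline*}
\Big(\sum_iZ^i\Big)^2-e^{-b}\sum_i(Z^i)^2\\
=\sum_{e\ne e'}\zeta_{ee'}\exp(-\chi_{ee'})z_ez_{e'}+\sum_sQ_s+\theta\sum_iQ^i.
\end{multline*}
Indeed, on both sides $z_e^2$ has coefficient $\theta$ and the ordered pair $(e,e')$ has coefficient $\zeta_{ee'}$. This uses that distinct elements of a cell group belong to different taxis.

The weights $\zeta_{ee'}$ are nonnegative and do not depend on $X$. Taking expectations and using~\eqref{eq:square} and~\eqref{eq:psd} gives $\sum_i\E(Z^i)^2\le e^b\Var f$. By Cauchy--Schwarz,
\[
\Var f=\sum_i\E[(f-\E_if)Z^i]\le\sqrt{\sE(f)}\sqrt{e^b\Var f}.
\]
This proves~\eqref{eq:poincare}, and Lemma~\ref{lem:step} gives the bound on $t_{\rm rel}$.
\end{IEEEproof}

\subsection{Convergence from an Arbitrary Profile}
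Let $k=\sum_i\max_{x\in\sA^i}|x|$, so that $k=n$ in a dispatch game. Let $\pi_{\min}$ be the least probability of a feasible profile.

\begin{theorem}\label{th:mix}
In every substitutes game,
\[
t_{\rm mix}\le\Big\lceil\omega n\log\Big(1+\log\frac1{\pi_{\min}}\Big)\Big\rceil
+\big\lceil\omega ne^b(4bk+10)\big\rceil.
\]
\end{theorem}

\begin{IEEEproof}
The relative entropy quickly falls to about $bk$, after which Theorem~\ref{th:gap} applies.

\emph{Step 1}: For $g=W_s$ and $X,Y\subseteq\sI$, we claim that
\[
g(Y)-g(X)\le\sum_{j\in X\triangle Y}[g(X\triangle j)-g(X)]+\delta|Y\setminus X|.
\]
Induct on $|X\triangle Y|$. If $j\in Y\setminus X$, then~\eqref{eq:exchange} gives either $g(Y)-g(Y-j)\le g(X+j)-g(X)$, or some $l\in X\setminus Y$ with
\begin{align*}
g(Y)-g(Y-j+l)&\le g(X+j-l)-g(X)\\
&\le g(X+j)+g(X-l)-2g(X)+\delta.
\end{align*}
The last step is~\eqref{eq:slope}. If $Y\subsetneq X$, then~\eqref{eq:exchange} gives $g(Y)-g(Y+l)\le g(X-l)-g(X)$ for $l\in X\setminus Y$. Each case completes the induction.

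Summing over cells, for any profiles $a$ and $y$,
\[
\frac{\pi(y)}{\pi(a)}\le e^{bk}\prod_i\frac{\pi(y^i\,|\,a^{-i})}{\pi(a^i\,|\,a^{-i})}.
\]
Summing over $y$ gives $\prod_i\pi(a^i|a^{-i})\le e^{bk}\pi(a)$. The Shannon entropy of any law $\nu$ is at least the sum of the conditional entropies of $a^i$ given $a^{-i}$. Together these facts give $K(\nu)\le D(\nu)+bk$.

\emph{Step 2}: By Lemma~\ref{lem:step}, each revision multiplies $(K-bk)_+$ by at most $1-1/(\omega n)$. Initially $K\le\log(1/\pi_{\min})$. After the first term of the stated time, therefore, $K\le bk+1$.

Let $f$ be the density at that time, $L=8(bk+2)$, and $f'=f\mathbf 1\{f\le e^L\}$. Since $x\log x\ge-1$, we have $\E(f-f')\le(K+1)/L\le1/8$. Also $\Var f'\le e^L$. After $t$ more revisions, the total variation distance is at most
\[
\tfrac18+\tfrac12\exp(L/2-t/t_{\rm rel}).
\]
This is at most $1/4$ once $t\ge t_{\rm rel}(4bk+10)$.
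\end{IEEEproof}

\begin{remark}
For Proposition~\ref{prop:htd} with targets in $[0,1]$, we have $b=2/(n^2\tau)$ and $\log(1/\pi_{\min})\le n\log5+3/\tau$. Whenever $\tau\ge n^{-2}$, the binary rule thus mixes in $O(n\log n+1/\tau)$ revisions on every map. The value $\tau=10^{-4}$ used in~\cite{htd} meets this condition for all $n\ge100$.
\end{remark}

\subsection{Bounded Sub-optimality and Tracking}
For fixed $b$, Theorem~\ref{th:mix} is quadratic in $n$. Near-optimality takes only linear time, even if the potential changes. Let revision $t=0,1,\dots$ use $\Phi_t$, from a fixed sequence of dispatch games with common action sets and slope $\delta$. Assume
\[
\max(\Phi_{t+1}-\Phi_t)-\min(\Phi_{t+1}-\Phi_t)\le\eta.
\]
Let $\bar G_t$ be the expected sub-optimality for $\Phi_t$ after $t$ revisions, divided by $n$.

\begin{theorem}\label{th:track}
Put $\Gamma=13e^{3\delta/\tau}$. For both rules and every initial law,
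\begin{equation}\label{eq:track}
\bar G_t\le24\,\tau\log A+e^{-t/(\omega n\Gamma)}\bar G_0+\omega\Gamma\eta.
\end{equation}
In particular, if $\eta=0$, $T\ge2$ is an integer, and $\tau=6\delta/\log T$, then
\begin{equation}\label{eq:rate}
\bar G_{nT}\le\frac{144\,\delta\log A}{\log T}+e^{-\sqrt T/(13\omega)}\bar G_0.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Rescale so that $\tau=1$ and $\delta=b$. The main task is to show, for one game and every law $\nu=f\pi$, that
\begin{equation}\label{eq:key}
\E_\nu G\le22\,n\log A+\Gamma D(\nu).
\end{equation}
We split the difference between a profile and an optimum into short chains of taxis. Theorem~\ref{th:gap} then shows that profitable chains are rare when $D$ is small.

\emph{Step 1}: Fix an optimal profile $o$. Let $d_s$ be the number of taxis that can choose $s$, so $\sum_sd_s\le An$. A \emph{chain} is a sequence $\sC=(i_1,\dots,i_\ell)$ of $\ell\ge1$ distinct taxis such that $s_j:=o^{i_j}\in\sA^{i_{j+1}}$ for $j<\ell$. Its weight and gain are
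\[
\alpha_\sC=\prod_{j<\ell}\frac1{2Ad_{s_j}},\qquad
g_\sC(a)=\Phi(o^\sC,a^{-\sC})-\Phi(a).
\]
The possible one-taxi extensions of a chain contribute total weight at most $1/(2A)$ at its end, and at most $1/2$ at its beginning. Geometric series give
\begin{equation}\label{eq:weights}
\sum_\sC\alpha_\sC A^{|\sC|-1}\le2n,\qquad\sum_{\sC\ni i}\alpha_\sC\le3.
\end{equation}
Since $\pi(a)e^{g_\sC(a)}=\pi(o^\sC,a^{-\sC})$, we also have
\begin{equation}\label{eq:expgain}
\E_\sC\,e^{g_\sC}\le A^{|\sC|}.
\end{equation}
Write $g_i$ for the gain of the one-taxi chain $(i)$.

\emph{Step 2}: Fix $a$. View each taxi with $a^i\ne o^i$ as an arc from $a^i$ to $o^i$. Let $m_s$ and $M_s$ be the smaller and the larger of the in-degree and out-degree of cell $s$. Independently at each cell, choose uniformly a pairing of $m_s$ incoming arcs with $m_s$ outgoing arcs. The pairings link the arcs into disjoint open and closed trails.

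Give each link at $s$ the cost $\lambda_s=\log(2eAd_s/M_s)\ge1$. Using $m_s\le M_s$ and $\log(ex)\le x$, the total cost $\Lambda$ satisfies
\[
\Lambda\le\sum_s\Big(m_s\log(2A^2)+\frac{d_s}{A}\Big)\le n\log(2eA^2).
\]

Keep every trail of total cost at most $b$ whole, reading a closed one from any starting arc. In every other trail, first cut one link if the trail is closed. Then scan the trail, and cut a link whenever the cost since the last cut, including that link, exceeds $b$. A trail of cost $c>b$ receives at most $1+c/b\le2c/b$ cuts. So there are at most $2\Lambda/b$ cuts in all.

The resulting \emph{pieces} are disjoint chains. Each has internal cost $\lambda_\sC=\sum_{j<\ell}\lambda_{s_j}\le b$, and hence at most $b+1$ taxis.

Any $j$ prescribed links at $s$ occur together with probability at most
\[
\frac1{M_s(M_s-1)\cdots(M_s-j+1)}\le\Big(\frac e{M_s}\Big)^j.
\]
The inequality holds because the geometric mean of these $j$ factors is at least $(M_s!)^{1/M_s}\ge M_s/e$. Consequently, every chain that can be a piece satisfies
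\begin{equation}\label{eq:piece}
\Pr(\sC\text{ is a piece})\le\alpha_\sC e^{\lambda_\sC}.
\end{equation}

\emph{Step 3}: Extend each $w_s$ linearly beyond $\{0,\dots,n\}$. At the loads of $a$, put
\[
p_s^+=w_s(N_s+1)-w_s(N_s),\quad p_s^-=w_s(N_s)-w_s(N_s-1),
\]
so that $0\le p_s^--p_s^+\le b$. Let $p_s=p_s^+$ if the in-degree of $s$ is at least its out-degree, and $p_s=p_s^-$ otherwise. Define
\[
y^i=v^i(o^i)-v^i(a^i)+p_{o^i}-p_{a^i}.
\]
By concavity, $G(a)\le\sum_iy^i$.

Consider a piece from cell $r$ to cell $r'$. Moving its taxis to $o$ changes no load except at $r$ and $r'$. If $r=r'$, then $g_\sC=\sum_{i\in\sC}y^i$. Otherwise
\begin{equation}\label{eq:ends}
\sum_{i\in\sC}y^i-g_\sC=(p_r^--p_r)+(p_{r'}-p_{r'}^+).
\end{equation}
Both brackets lie in $[0,b]$. By the choice of $p_s$, a bracket vanishes at an original end of an open trail. The two brackets created by one cut sum to at most $b$. Hence
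\[
G(a)\le2\Lambda+\sum_{\text{pieces}}g_\sC.
\]

Formula~\eqref{eq:ends} for a single arc gives $y^i\le g_i+2b$. With $B=2b(b+1)$, every piece therefore has $g_\sC\le B+\sum_{i\in\sC}(g_i)_+$. It follows that
\[
g_\sC\le\sum_{i\in\sC}(g_i)_++\lambda_\sC+\log A+x_\sC,
\]
where $x_\sC=(\min\{g_\sC,B\}-\lambda_\sC-\log A)_+$. Since $x_+\le e^x$ and $\lambda_\sC\le b$,
\[
e^{\lambda_\sC}x_\sC\le h_\sC(a):=\min\{e^{g_\sC(a)}/A,\;Be^b\}.
\]
The function $h_\sC$ is defined for every chain and every profile. There are at most $n$ pieces. Averaging over the pairings with~\eqref{eq:piece} gives the deterministic bound
\begin{equation}\label{eq:pointwise}
G\le3n\log(2eA^2)+n\log A+\sum_i(g_i)_++\sum_\sC\alpha_\sC h_\sC.
\end{equation}

\emph{Step 4}: We average~\eqref{eq:pointwise} under $\nu$. The entropy variational inequality, applied conditionally on $a^{-i}$, and~\eqref{eq:expgain} give
\[
\E_\nu(g_i)_+\le D^i+\log(1+A).
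\]
Let $\varphi=\sqrt f$. Then $\Var_i\varphi\le\Ent_if$. Indeed, if $\E_if=1$, Jensen's inequality gives $\Ent_if\ge-2\log\E_i\varphi\ge1-(\E_i\varphi)^2$, and the general case follows by scaling.

Fixing the taxis outside $\sC$ leaves a dispatch game of slope $b$. Theorem~\ref{th:gap} therefore gives
$\E\Var_\sC\varphi\le e^b\sum_{i\in\sC}D^i$.
Now use $f\le2(\E_\sC\varphi)^2+2(\varphi-\E_\sC\varphi)^2$, together with~\eqref{eq:expgain} and $\E(\E_\sC\varphi)^2\le1$:
\[
\E_\nu h_\sC\le2A^{|\sC|-1}+2Be^{2b}\sum_{i\in\sC}D^i.
\]
Summing with~\eqref{eq:weights},
\[
\E_\nu G\le n\big[3\log(2eA^2)+\log(A+A^2)+4\big]+(1+6Be^{2b})D.
\]
For $A\ge2$, the square bracket is at most $8\log A+9.5\le22\log A$. Since $b(b+1)\le e^b$, the coefficient of $D$ is at most $\Gamma$. This proves~\eqref{eq:key}.

\emph{Step 5}: The difference $K(\nu)-\E_\nu G$ equals $\log\sum_ae^{-G(a)}$ minus the Shannon entropy of $\nu$. Both terms lie in $[0,n\log A]$, so
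\begin{equation}\label{eq:KG}
|K(\nu)-\E_\nu G|\le n\log A.
\end{equation}
Thus $K\le K_*+\Gamma D$ with $K_*=23n\log A$.

Let $K_t$ be the relative entropy at time $t$ with respect to the Gibbs law of $\Phi_t$. Replacing $\Phi_t$ by $\Phi_{t+1}$ changes each log-probability by at most $\eta$. By Lemma~\ref{lem:step},
\[
K_{t+1}-K_*\le\Big(1-\frac1{\omega n\Gamma}\Big)(K_t-K_*)+\eta.
\]
By~\eqref{eq:KG}, $K_0-K_*\le n\bar G_0$. Iterating, applying~\eqref{eq:KG} again, and restoring $\tau$ proves~\eqref{eq:track}. For~\eqref{eq:rate}, note that $\Gamma=13\sqrt T$.
\end{IEEEproof}

\begin{remark}
Multiply the \htd{} potential by $n^2$, so that targets are measured in vehicles and $\delta=2$. If every target entry moves by at most $\rho/n$ per revision, then $\eta\le4\rho$. The tolerated drift, in vehicles per cell per round of $n$ revisions, is thus independent of the fleet size.
\end{remark}

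\begin{remark}
Estimation errors enter additively. In the units of Proposition~\ref{prop:htd}, replacing all targets by a common $\Omega$ changes $\Phi$ by at most $\frac2n\sum_i\|\Omega^i-\Omega\|_\infty$. The sub-optimality for $\Omega$ exceeds $G$ by at most twice this amount.
\end{remark}

\section{Worst-Case Examples}\label{sec:examples}
\subsection{Sharpness of the Rates}
Both rates are attained by copies of a standard two-agent game; see~\cite[Example~1.1]{kleer}.

\begin{theorem}\label{th:lower}
Let $n$ be even and $\delta>0$. For either rule, there are dispatch games with $A=2$ and slope $\delta$ with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item One game has $t_{\rm rel}\ge\omega n(1+e^{\delta/\tau})/2$ at every temperature.
\item For each integer $T\ge1$, one game has $\bar G_0\le\delta$ and
\[
\bar G_{nT}\ge\frac{\delta}{16\log(14T)}
\]
from a uniformly random start, under every sequence of temperatures $\tau_t>0$.
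\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Split the taxis into pairs. Each pair has two cells of its own, with $w_s(N)=-\delta N(N-1)/2$. The two taxis prefer different cells, and each receives $g/2$ at its preferred cell, where $0\le g\le\delta$.

\emph{Step 1}: In one pair, let $y\in\{0,\frac12,1\}$ be the fraction of taxis at their preferred cell. Put $q_\pm=(1+e^{(\delta\pm g/2)/\tau})^{-1}$. Checking the three values of $y$ shows that its expected change in one revision is
\begin{equation}\label{eq:drift}
\frac{q_-(1-y)-q_+y}{\omega n}.
\end{equation}
For $g=0$, the function $y-\frac12$ is therefore an eigenfunction with eigenvalue $1-2/(\omega n(1+e^b))$. This proves (i).

\emph{Step 2}: Take $g=\delta/\log(14T)$, and let $\bar y_t$ be the mean of $y$, so $\bar y_0=\frac12$. By~\eqref{eq:drift}, $\bar y_{t+1}$ lies between $\bar y_t$ and $q_-/(q_-+q_+)$.

If $\tau_t\ge g$, then $q_-\le eq_+$, so $\bar y_{t+1}\le\max\{\bar y_t,\frac34\}$. If $\tau_t<g$, the increase is at most
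\[
q_-/n\le e^{1/2-\delta/g}/n<1/(8nT).
\]
Hence $\bar y_{nT}\le\frac78$. Each of the $n/2$ pairs contributes between $g(1-y)$ and $\delta+g/2$ to $G$, which proves (ii).
\end{IEEEproof}

\begin{remark}
For fixed $A$ and $\bar G_0=O(\delta)$, Theorems~\ref{th:track} and~\ref{th:lower} show that accuracy $\varepsilon\ll\delta$ per taxi costs $\exp(\Theta(\delta/\varepsilon))$ revisions per taxi in the worst case. The lower bound concerns log-linear learning only, and does not apply to other assignment methods.
\end{remark}

\subsection{Failure without Substitutes}
The exchange property cannot simply be dropped from Theorem~\ref{th:gap}. Take a $4$-regular expander on an odd number $n$ of vertices, oriented so that every in-degree is two. Taxis are vertices and cells are edges, with $w_s$ as in Theorem~\ref{th:lower}. Each taxi chooses either its two incoming or its two outgoing edges.

If $U$ is the set choosing outgoing edges, then $\Phi=-\delta|\partial U|/2$, where $\partial U$ is the set of edges between $U$ and its complement. The event $|U|<n/2$ has probability $1/2$. It can be left only from $|U|=(n-1)/2$, which has probability at most $2^ne^{-cbn}$ for some $c>0$ determined by the expansion. For a sufficiently large fixed $b$, the relaxation time is exponential in $n$.

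\section{Conclusion}
In substitutes games, the relaxation time per agent of log-linear learning is bounded in terms of $\delta/\tau$ alone. In dispatch games with boundedly many actions, $T$ revisions per taxi give worst-case sub-optimality of order $\delta/\log T$ per taxi, at every fleet size. These results concern the assignment potential; they do not bound policy estimation error or customer waiting time. Two questions remain open here. One is whether the factor $k$ in Theorem~\ref{th:mix} can be replaced by a logarithm without assumptions on degrees or payoffs. The other is whether Theorem~\ref{th:track} extends to all substitutes games.

\appendices
\section{One-Step Dissipation}\label{app}
We prove Lemma~\ref{lem:step}. For the standard rule, $P=\frac1n\sum_i\E_i$ is an average of orthogonal projections, which gives the first two claims. The entropy bound follows from the convexity of $\Ent$ and the chain rule $\Ent f=\Ent\E_if+\E\Ent_if$.

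For the binary rule, fix $i$ and $a^{-i}$. Label the actions $1,\dots,m$, with conditional probabilities $p_j$ and function values $f_j$. A uniform proposal can be generated by choosing $c$ uniformly and pairing each $j$ with $c-j$ modulo $m$. Given $c$, the update is the conditional expectation within these pairs. Thus $P$ is again an average of orthogonal projections. Each pair of distinct actions occurs for exactly one $c$.

Let $\psi(x,y)$ be $(x-y)^2$ for variance, or $x\log(x/y)-x+y$ for entropy. Both are nonnegative and jointly convex. For a set $U$ of actions, let $p_U$ be its probability and $f_U$ the conditional mean of $f$ on it. For $l\notin U$, put
\[
J(U,l)=\min_y\big[p_U\psi(f_U,y)+p_l\psi(f_l,y)\big].
\]
The projections dissipate $m^{-1}\sum_{j<l}J(\{j\},l)$ on average. By the chain rule, the full conditional variance or entropy is $\sum_{l\ge2}J(\{1,\dots,l-1\},l)$.

Let $y_j$ attain $J(\{j\},l)$. Taking $y=\sum_{j\in U}p_jy_j/p_U$ and using joint convexity gives $J(U,l)\le\sum_{j\in U}J(\{j\},l)$. The average dissipation is therefore at least $1/m\ge1/\omega$ times the conditional variance or entropy. Averaging over $i$ and $a^{-i}$, and again using the convexity of $\Ent$, completes the proof.
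\end{document}
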